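# $PAC_n$ learning in $NTP_2$ theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n\ge 2$. We prove that every definable family in a countable model of an $NTP_2$ theory is $PAC_n$-learnable from $O(\epsilon^{-1/(n-1)}\log(2/\delta))$ samples, even when its $VC_n$-dimension is infinite. For a complete $NTP_2$ theory, the exponent of $\epsilon$ is best possible exactly when the theory has the independence property. We also characterize the classes on countable spaces for which random slices form $\epsilon$-nets.

## 1 Introduction

A complete theory is NIP if and only if all of its definable families are PAC-learnable [2, 14]. Kobayashi [12] and Kuriyama and Takeuchi [13] proposed $PAC_n$-learning as a counterpart for $n$-dependence and $VC_n$-dimension [7]. In their model the target is a subset of an $n$-fold product, and the learner sees its slices through random points. Kuriyama and Takeuchi stated that learnability implies finite $VC_n$-dimension. They left the converse open, and showed that the usual $\epsilon$-net argument breaks down. Chernikov and Towsner [8] later gave an argument for the converse; see also the objections of Malliaris [15], and [9] for a different learning model governed by $n$-dependence.

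We show that, for $n\ge2$, learnability of definable families reaches well beyond $n$-dependence. In a countable model of an $NTP_2$ theory, **every** definable family is $PAC_n$-learnable from $O(\epsilon^{-1/(n-1)}\log(2/\delta))$ samples (Theorem 3). The constant depends on the theory and the formula, and the learner may output sets outside the family. This covers all simple theories, including those of pseudofinite fields, which are not $n$-dependent for any $n$ [11]. In particular, [13, Theorem 5] does not hold as stated; Example 10 locates the gap. For a complete $NTP_2$ theory, the exponent $1/(n-1)$ is optimal exactly when the theory has the independence property (Proposition 9).

In Section 3 we return to the $\epsilon$-net problem of [13]. On countable spaces we give a necessary and sufficient condition for random slices to form $\epsilon$-nets (Theorem 14). It holds for all definable families only in NIP theories, so Theorem 3 needs a different method.

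That method is to treat a whole slice as one label, and to confine it to a short list. We construct the lists by the peeling argument for pseudo-cubes from multiclass and list learning [3, 4]. The model-theoretic step is a pumping argument for definable equivalence relations, which uses the grouping of rows in Ben Yaacov and Chernikov [1, Lemma 1.5]. The closest earlier ideas in model theory that we know are resilience [1] and the chain condition for normal subgroups in [6]. We assume familiarity with compactness and indiscernible sequences.

## 2 $PAC_n$-learnability and $NTP_2$

Throughout, $n\ge2$ and $X=\prod_{i<n}X_i$. The sets $X_i$ are countable, possibly finite, and all of their subsets are measurable (but see Remark 8). The letter $\mu$ denotes a product $\mu_0\times\dots\times\mu_{n-1}$ of probability measures. We identify sets with their indicator functions. A *box of size $k$* is a product $\prod_{i<n}A_i$ of $k$-element sets $A_i\subset X_i$.

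We regard the $X_i$ as disjoint, so that $b\in X_i$ determines its *direction* $i$. The *hyperplane* through $b$ is $\{x\in X:x_i=b\}$. For $f\subset X$, the *slice* $f_b\subset\prod_{j\ne i}X_j$ is the trace of $f$ on this hyperplane. For $\bar a\in X^m$, let $D(\bar a)$ be the union of the hyperplanes through all coordinates of the points of $\bar a$.

**Definition 1** ([12, 13]). Let $\mathcal C\subset2^X$. A map $H$ from the restrictions $f|_{D(\bar a)}$, $f\in\mathcal C$, to subsets of $X$ is a *learning function* if for all $\epsilon,\delta\in(0,1)$ there is $N_{\epsilon,\delta}$ such that
$$\mu^m\big(\{\bar a\in X^m:\mu(H(f|_{D(\bar a)})\,\Delta\, f)>\epsilon\}\big)\le\delta$$
for all $m\ge N_{\epsilon,\delta}$, all $f\in\mathcal C$ and all product measures $\mu$. The least such $N_{\epsilon,\delta}$ is the *sample complexity* of $H$. The class is *$PAC_n$-learnable* if it has a learning function.

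**Definition 2.**

1. A formula $\psi(x;y)$ has $TP_2$ in a complete theory if some model contains parameters $(c_{i,j})_{i,j<\omega}$ with two properties. For each $i$, the formulas $\psi(x;c_{i,j})$, $j<\omega$, are pairwise inconsistent. For each $\eta:\omega\to\omega$, the set $\{\psi(x;c_{i,\eta(i)}):i<\omega\}$ is consistent. The theory is $NTP_2$ if no formula has $TP_2$.
2. Let $\varphi(x_0,\dots,x_{n-1};z)$ be a formula whose variables are finite tuples, and let $M$ be a structure. Put $X_i=M^{|x_i|}$. The *definable family* given by $\varphi$ is $\mathcal C_\varphi(M)=\{\varphi(M;c):c\in M^{|z|}\}$.

Our main result is the following.

**Theorem 3.** *Let $n\ge2$, let $T$ be a theory all of whose completions are $NTP_2$, and let $\varphi(x_0,\dots,x_{n-1};z)$ be a formula. There is a constant $C=C(T,\varphi)$ such that, for every countable $M\models T$, the family $\mathcal C_\varphi(M)$ has a learning function with*
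$$N_{\epsilon,\delta}\le C\,\epsilon^{-1/(n-1)}\ln(2/\delta).$$
*The sets that it outputs are definable in $M$.*

Simple theories, NIP theories and the theories of ultraproducts of $p$-adic fields are $NTP_2$ [5]. Since pseudofinite fields are simple, the theorem also applies to the common theory of finite fields. It then gives, for each formula, one bound for all finite fields.

The proof passes through a combinatorial dimension, which we bound in Section 2.1 and use in Section 2.2.

### 2.1 $NTP_2$ implies the finiteness of interval dimension

**Definition 4.** A sequence $f_0,\dots,f_L\in\mathcal C$ is *interval-shattered* in direction $i$ if for every $S\subset\{1,\dots,L\}$ there is $b\in X_i$ such that, for all $s<t$,
$$(f_s)_b=(f_t)_b\iff S\cap\{s+1,\dots,t\}=\emptyset .$$
The *interval dimension* $ID(\mathcal C)$ is the supremum of such $L$ over all directions.

In other words, every partition of $\{0,\dots,L\}$ into intervals occurs as the pattern of equal slices at some $b$. This property passes to subsequences.

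**Theorem 5.** *For $T$ and $\varphi$ as in Theorem 3, there is $L$ such that $ID(\mathcal C_\varphi(M))<L$ for every $M\models T$.*

*Proof.* Suppose not. Each condition $ID\ge L$ is first-order. By compactness, some completion of $T$ has arbitrarily long interval-shattered sequences in one direction, say direction $0$. Work in a monster model of this completion. Write $x=x_0$ and $y=(x_1,\dots,x_{n-1})$, and put
$$E_x(z,z')\ :=\ \forall y\,\big(\varphi(x,y;z)\leftrightarrow\varphi(x,y;z')\big).$$
Each $E_b$ is an equivalence relation. By Ramsey's theorem and compactness, there is an indiscernible sequence $(c_t)_{t\in\mathbb Q}$ such that every partition of a finite subsequence into intervals is induced by some $E_b$. Tuples from this sequence will always have increasing indices. We write $\bar p<\bar q$ if all indices in $\bar p$ precede those in $\bar q$.

For a finite word $w=w_1\dots w_k$, let $\theta_w(x;z_1,\dots,z_k)$ say that $E_x(z_s,z_t)$ holds exactly when $w_s=w_t$. Call $w$ *repeatable* if, for every $\ell$ and all $k$-tuples $\bar p_1<\dots<\bar p_\ell$ from the sequence, the formula
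$$\theta_w(x;\bar p_1)\wedge\dots\wedge\theta_w(x;\bar p_\ell)$$
is consistent. By indiscernibility, its consistency does not depend on the choice of the tuples. Hence deleting positions from a repeatable word leaves it repeatable. Also, a word in which the occurrences of each letter are consecutive is repeatable, by the choice of the sequence.

**Claim A.** If $uvw$ is repeatable and every letter of $v$ occurs in $u$ or in $w$, then $uvvw$ is repeatable.

*Proof of Claim A.* Suppose that $\ell$ witnesses that $uvvw$ is not repeatable. For $i<\omega$ and $l<\ell$, choose tuples
$$\bar p_{i,l}<\bar q_{i,l,0}<\bar q_{i,l,1}<\dots<\bar r_{i,l}$$
from the sequence, where the $\bar p$, $\bar q$, $\bar r$ have lengths $|u|$, $|v|$, $|w|$. Place these groups one after another in the lexicographic order of $(i,l)$. This is possible because every countable linear order embeds in $\mathbb Q$. The formulas
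$$\psi_{i,j}(x)=\bigwedge_{l<\ell}\theta_{uvw}(x;\bar p_{i,l},\bar q_{i,l,j},\bar r_{i,l})$$
are instances of a single formula. Every path $\{\psi_{i,\eta(i)}:i<\omega\}$ is consistent, because $uvw$ is repeatable.

Suppose that $b$ satisfies $\psi_{i,j}\wedge\psi_{i,j'}$ with $j<j'$. Every entry of $\bar q_{i,l,j}$ and of $\bar q_{i,l,j'}$ is then $E_b$-equivalent to an entry of $\bar p_{i,l}\bar r_{i,l}$ carrying the same letter. By transitivity,
$$\theta_{uvvw}(b;\bar p_{i,l},\bar q_{i,l,j},\bar q_{i,l,j'},\bar r_{i,l})$$
holds for every $l<\ell$, contrary to the choice of $\ell$. So each row is pairwise inconsistent. This gives $TP_2$, a contradiction. □

**Claim B.** Every word is repeatable.

*Proof of Claim B.* Fix the alphabet $\{1,\dots,K\}$. For $1\le r\le K$ put
$$I_r=1\,2\cdots r,\qquad J_r=(r+1)(r+1)\,(r+2)(r+2)\cdots K\,K,$$
so that $J_K$ is empty. In $I_1I_1J_1$ the occurrences of each letter are consecutive, so this word is repeatable.

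Suppose that $r<K$ and $I_rI_rJ_r$ is repeatable. This word is $uvw$ with $u=I_r$, $v=I_{r+1}$ and $w=(r+1)J_{r+1}$. By Claim A, $uvvw$ is repeatable. Deleting positions shows that $I_{r+1}I_{r+1}J_{r+1}$ is repeatable.

By induction, $I_KI_K$ is repeatable. Applying Claim A repeatedly, with $v=I_K$ and $w$ empty, shows that every power of $I_K$ is repeatable. Every word in our alphabet arises from such a power by deletions. □

By Claim B, every equivalence relation on a finite part of the sequence is induced by some $E_b$. Given $K$, choose $K^K$ terms of the sequence and rename them $c_\eta$, for $\eta:K\to K$. For $i<K$, choose $b_i$ such that
$$E_{b_i}(c_\eta,c_\xi)\iff\eta(i)=\xi(i).$$
Let $c^j$ be the term indexed by the constant function $j$, and consider the formulas $E_{b_i}(z,c^j)$ for $i,j<K$. Each row is pairwise inconsistent, and $c_\eta$ realizes the path $\eta$. Since $K$ is arbitrary, compactness gives $TP_2$, a contradiction. □

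### 2.2 Finite interval dimension implies $PAC_n$-learnability

In this subsection $\mathcal C\subset2^X$ is any class with $ID(\mathcal C)<L$, where $L\ge1$. Put $d=2^L$. We first show that among any $d$ parallel slices of a target, one belongs to a short list computed from the others.

**Lemma 6.** *For every direction $i$, every $d$-element set $P\subset X_i$, every $b\in P$ and every $f\in\mathcal C$, one can define a set $\Lambda(P,b,f)$ of at most $L$ slices so that:*

1. *$\Lambda(P,b,f)$ depends on $f$ only through the slices $f_{b'}$ with $b'\in P\setminus\{b\}$;*
2. *for all $P$ and $f$, some $b\in P$ satisfies $f_b\in\Lambda(P,b,f)$.*

*Proof.* Fix $P$. Define $\mathcal C=W_0\supset W_1\supset\cdots$ by
$$V_j(b,f)=\{g_b: g\in W_j,\ g_{b'}=f_{b'}\text{ for all }b'\in P\setminus\{b\}\},$$
$$W_{j+1}=\{f\in W_j:|V_j(b,f)|>L\text{ for all }b\in P\}.$$

We show that $W_{Ld}=\emptyset$. Otherwise take $f_0\in W_{Ld}$, and enumerate $P$ as $\{b_S:S\subset\{1,\dots,L\}\}$. Starting from $f_0$, we make moves in stages $t=1,\dots,L$. Stage $t$ has one move for each $S$ containing $t$. This move replaces the current set $g\in W_{j+1}$ by a set $g'\in W_j$ which has the same slices on $P\setminus\{b_S\}$ and a slice at $b_S$ that has not occurred there before. Such a $g'$ exists, since at most $L$ slices have occurred at $b_S$ and $|V_j(b_S,g)|>L$. There are at most $Ld$ moves in total, so all of them can be made.

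Let $f_t$ be the set reached after stage $t$. The slice at $b_S$ changes exactly in the stages belonging to $S$, and it never returns to an old value. Hence $f_0,\dots,f_L$ is interval-shattered, a contradiction.

Now put $\Lambda(P,b,f)=V_j(b,f)$ for the least $j\le Ld$ with $|V_j(b,f)|\le L$. Property 1 is clear. For property 2, choose $j$ with $f\in W_j\setminus W_{j+1}$, and then $b$ with $|V_j(b,f)|\le L$. The sets $V_j(b,f)$ decrease with $j$, so $f_b\in V_j(b,f)\subset\Lambda(P,b,f)$. □

**Theorem 7.** *If $ID(\mathcal C)<L$, then $\mathcal C$ has a learning function with*
$$N_{\epsilon,\delta}\le\Big\lceil 25\,nL2^L\,\big(n+\ln(1/\delta)\big)\,\epsilon^{-1/(n-1)}\Big\rceil .$$

*Proof.* Let $f$ be the target and let $\bar a\in X^m$ be the sample. Write $B_i\subset X_i$ for the set of $i$-th coordinates of the sample points.

For a finite $B\subset X_i$ and $b\in X_i\setminus B$, let each $(d-1)$-element set $J\subset B$ give one *vote* to each member of $\Lambda(J\cup\{b\},b,f)$. Write $\gamma_B(b)$ for the number of votes received by the true slice $f_b$. This number is nondecreasing in $B$.

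The learner holds this vote with $B=B_i$. A *candidate* at $b$ is a slice with at least one vote. It is *consistent* if it agrees with $f_b$ on the part of the hyperplane through $b$ that lies in $D(\bar a)$. The *winners* at $b$ are those consistent candidates that have the most votes among the consistent candidates.

Define the output $h$ to agree with $f$ on $D(\bar a)$. For $x\notin D(\bar a)$, take the least $i$ for which there are winners at $x_i$. Put $x\in h$ if more than half of them contain $(x_j)_{j\ne i}$. If there is no such $i$, put $x\notin h$.

The set $h$ depends only on $f|_{D(\bar a)}$. If $D(\bar a)=X$, then $h=f$. Otherwise $B_i$ is exactly the set of $b\in X_i$ whose hyperplanes lie in $D(\bar a)$, and Lemma 6(1) shows that the data determine the votes.

Now let $\bar a$ have distribution $\mu^m$. Put $p=n-1$ and $\nu_i=\prod_{j\ne i}\mu_j$. Let
$$u_i=\mu_i\{b\notin B_i:\gamma_{B_i}(b)=0\}.$$
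Let $r_i(b)$ be the average of $\nu_i(s\,\Delta\,f_b)$ over the winners $s$ at $b$. Set $r_i(b)=0$ if $b\in B_i$ or there are no winners.

If $\gamma_{B_i}(b)>0$, the true slice is a consistent candidate, so there are winners at $b$. Also, where a majority vote is wrong, at least half of the winners are wrong. Therefore
$$\mu(h\,\Delta\,f)\le\prod_{i<n}u_i+2\sum_{i<n}\int r_i\,d\mu_i. \tag{1}$$

**Claim A.** Let $\ell,t\ge1$ be integers. Let $b_1,\dots,b_\ell,b$ be independent with distribution $\mu_i$, and put $B=\{b_1,\dots,b_\ell\}$. Then
$$\Pr\big(b\notin B\text{ and }\gamma_B(b)<t^{d-1}/d\big)\le\frac{dt}{\ell+1}.$$

*Proof of Claim A.* Put $b_{\ell+1}=b$. Call an index $j\le\ell+1$ *bad* if the displayed event holds for $b_j$ and the set $\{b_k:k\ne j\}$. By symmetry, it is enough to show that there are always fewer than $dt$ bad indices.

Otherwise $dt$ bad indices give a set $G$ of $dt$ distinct points. Applying Lemma 6(2) to all $d$-element subsets of $G$, we get
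$$\sum_{g\in G}\gamma_{G\setminus\{g\}}(g)\ge\binom{dt}{d}\ge t^d.$$
Some summand is at least $t^{d-1}/d$. Since $\gamma_B$ is nondecreasing in $B$, the corresponding index is not bad, a contradiction. □

For an integer $q\ge1$, write $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. If $\xi\ge0$, $\alpha,\beta\ge0$, and $\Pr(\xi>\alpha+\beta v)\le e^{-v}$ for all $v>0$, then comparison with an exponential variable gives
$$\|\xi\|_q\le\alpha+\beta(q!)^{1/q}\le\alpha+\beta q. \tag{2}$$

**Claim B.** $\|mu_i\|_q\le6dq$.

*Proof of Claim B.* Let $0<\eta<1$ and $\ell=\lfloor3d/\eta\rfloor$. The set $U(B)=\{b\notin B:\gamma_B(b)=0\}$ shrinks as $B$ grows. By Claim A with $t=1$ and Markov's inequality, the set $B$ given by $\ell$ samples has $\mu_i(U(B))>\eta$ with probability at most $1/3$.

If $u_i>\eta$, this must happen for each of $\lfloor m/\ell\rfloor$ disjoint blocks of the sample. Hence
$$\Pr(u_i>\eta)\le\exp\big(1-m\eta/(3d)\big).$$
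This inequality is trivial for $\eta\ge1$. Thus $\Pr(mu_i>3d+3dv)\le e^{-v}$, and (2) applies. □

**Claim C.** If $b$ has distribution $\mu_i$ and is independent of $\bar a$, then $\|m\,r_i(b)^{1/p}\|_q\le3Ldq$.

*Proof of Claim C.* For $b\notin B_i$, put $\rho=\max(1,\gamma_{B_i}(b))$. Let $Q$ be the set of candidates at $b$ with at least $\rho$ votes. For $b\in B_i$, put $Q=\emptyset$. All winners lie in $Q$, because the true slice is always consistent. Since at most $Lm^{d-1}$ votes are cast, $|Q|\le Lm^{d-1}/\rho$ when $b\notin B_i$.

Fix $v>0$ and put $t=me^{-v}$. The event that $b\notin B_i$ and $\rho<t^{d-1}/d$ is empty if $t\le1$. If $t>1$, Claim A bounds its probability by $d\lceil t\rceil/(m+1)\le2de^{-v}$. Outside this event,
$$|Q|\le Ld\,e^{(d-1)v}. \tag{3}$$

Condition on $b$ and on the $i$-th coordinates of the sample. These determine $Q$. Suppose that $s\in Q$ and $\nu_i(s\,\Delta\,f_b)>(dv/m)^p$. A set is contained in the product of its projections. So for some $j\ne i$, the projection of $s\,\Delta\,f_b$ to $X_j$ has measure greater than $dv/m$. For $s$ to be consistent, $B_j$ must miss this projection. The $j$-th coordinates are independent of our conditioning, so this has probability at most $e^{-dv}$.

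If $m\,r_i(b)^{1/p}>dv$, then some such $s$ is consistent. A union bound and (3) give
$$\Pr\big(m\,r_i(b)^{1/p}>dv\big)\le(L+2)d\,e^{-v}\le e^{2L-v},$$
where we used $(L+2)2^L\le6^L$. By (2), the norm is at most $2Ld+dq\le3Ldq$. □

We finish the proof. Since $u_{n-1}\le1$, the AM–GM inequality and (1) give
$$\mu(h\,\Delta\,f)^{1/p}\le\frac1p\sum_{i<p}u_i+2\sum_{i<n}\Big(\int r_i\,d\mu_i\Big)^{1/p}.$$
For $q\ge p$, Jensen's inequality gives $\|(\int r_i\,d\mu_i)^{1/p}\|_q\le\|r_i(b)^{1/p}\|_q$. By Claims B and C,
$$\big\|m\,\mu(h\,\Delta\,f)^{1/p}\big\|_q\le6dq+6nLdq\le9nLdq.$$
Take $q=\max(p,\lceil\ln(1/\delta)\rceil)$, so that $q\le n+\ln(1/\delta)$. As $9e<25$, Markov's inequality yields
$$\Pr\big(m\,\mu(h\,\Delta\,f)^{1/p}>25nLdq\big)\le e^{-q}\le\delta .$$
The stated bound follows. □

*Proof of Theorem 3.* The bound follows from Theorems 5 and 7. The lists in Lemma 6 are first-order definable, since the recursion has at most $Ld$ steps and counts only up to $L+1$ distinct slices. For fixed $m$, the votes and the majority also involve only bounded counting. Hence $h$ is definable in $M$. □

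**Remark 8.** Countability was used only for measurability. Theorem 7 holds on arbitrary measurable spaces, with the same proof, under the following assumption: every subset of a finite product of the $X_i$ that is definable with parameters in $(X_0,\dots,X_{n-1},\mathcal C,\in)$ belongs to the product $\sigma$-algebra. Indeed, all sets and finite-valued functions in the proof are definable there, and $u_i$ and $r_i$ are integrals of such functions. Theorem 3 extends to uncountable models under the same assumption.

### 2.3 The exponent and the assumption

**Proposition 9.** *Let $M$ be a countable model of a complete theory $T$.*

1. *If $T$ has the independence property, some definable family has the following property. Whenever $1\le m<(4\epsilon)^{-1/(n-1)}/(2n)$, every learner using $m$ samples has error greater than $\epsilon$ with probability at least $1/2$, for some target and some product measure.*
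2. *If $T$ is NIP, every definable family has a learning function with $N_{\epsilon,\delta}=O((\epsilon\delta)^{-1/n})$.*

*Proof.* 1. Let $\chi(x;z)$ have the independence property, and take
$$\varphi\ :=\ (x_0=\dots=x_{n-1})\wedge\chi(x_0;z).$$
Let each $\mu_i$ be uniform on a set $A$ of size $k=2nm$ shattered by $\chi$. Choose the target at random so that its labels on the diagonal of $A^n$ are independent fair bits. The data depend only on the at most $nm$ labels at the sampled coordinates, so at least $k/2$ labels remain unseen. With probability at least $1/2$, the learner gets at least half of these wrong. Its error is then at least $k^{1-n}/4>\epsilon$. Averaging gives a fixed target with the same property.

2. Let $v$ be the ordinary VC-dimension of the family. We use the one-inclusion theorem [10]: on each finite set there is a rule which predicts the label of any point from the labels of all the others, and which is wrong at no more than $v$ points for each target. Fix such a rule on every finite subset of $X$.

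Copy the target on $D(\bar a)$. For $x\notin D(\bar a)$, apply the rule on $\prod_i(B_i\cup\{x_i\})$, where $B_i$ is as above. All other points of this set lie in $D(\bar a)$.

Regard a random $x$ as an $(m+1)$-st sample point. Permuting the $m+1$ coordinates separately in each direction preserves both the distribution and this finite set. An error requires each coordinate of $x$ to occur only once in its direction. So at most $v$ of the $(m+1)^n$ choices of positions for $x$ give an error. The expected error is therefore at most $v/(m+1)^n$, and Markov's inequality finishes the proof. □

**Example 10.** Let $(M,R)$ be the countable random $(n+1)$-uniform hypergraph, and let $\varphi=R(x_0,\dots,x_{n-1},z)$. The extension axioms show that $\mathcal C_\varphi(M)$ shatters boxes of every size, so its $VC_n$-dimension is infinite. They also show that distinct parameters give distinct slices at every $b$. Hence one sample determines the target.

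This contradicts [13, Theorem 5], which is also quoted in [8]. The proof in [13] replaces $X$ by a shattered box, and so discards the parts of the slices that lie outside the box. That argument is valid for learners which see the slices only inside the support of the measure.

We do not claim that $NTP_2$ is necessary for learnability. However, the next example shows that the assumption cannot be dropped from Theorem 3.

**Example 11.** In the countable atomless Boolean algebra, let $\varphi$ say $x_0\wedge\dots\wedge x_{n-1}\le z$. Take partitions of unity $A_0,\dots,A_{n-1}$, each with $k$ pieces, such that all cells $b_0\wedge\dots\wedge b_{n-1}$ with $b_i\in A_i$ are nonzero. For $S\subset A=\prod_iA_i$, let $c_S$ be the join of the cells indexed by $S$, and put $f_S=\varphi(M;c_S)$.

Then $f_S\cap A=S$, and the slice of $f_S$ at $b\in A_i$ depends only on $c_S\wedge b$. So for $\bar a\in A^m$, the data depend only on $S\cap D(\bar a)$. Take the uniform measure on $A$ and a uniformly random $S$. For $k\ge m$, every learner has expected error at least $\frac12(1-m/k)^n$. A learning function would have expected error at most $\epsilon+\delta$ once $m\ge N_{\epsilon,\delta}$. Since $k$ is arbitrary, the family is not $PAC_n$-learnable.

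## 3 $\epsilon$-nets

In [13, Example 11], Kuriyama and Takeuchi gave a class of rectangles of $VC_2$-dimension one for which $D(\bar a)$ is never an $\epsilon$-net. They suggested that an $\epsilon$-net theorem would require a different assumption. We show that, on countable spaces, the pattern in their example is the only obstruction.

**Definition 12.** A subset of $X$ is an *$\epsilon$-net* for $\mathcal C$ if it meets every $f\in\mathcal C$ with $\mu(f)>\epsilon$. The class has the *net property* if for all $\epsilon,\delta\in(0,1)$ there is $m$ such that, for every product measure $\mu$, the set $D(\bar a)$ is an $\epsilon$-net with $\mu^m$-probability at least $1-\delta$.

**Definition 13.** A box $\prod_iA_i$ is *carved* by $\mathcal C$ if, for all nonempty $A_i'\subset A_i$, some $f\in\mathcal C$ satisfies
$$\prod_iA_i'\subset f\qquad\text{and}\qquad f_b=\emptyset\ \text{ for all }b\in\bigcup_i(A_i\setminus A_i').$$
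The *rectangle dimension* $RD(\mathcal C)$ is the supremum of the sizes of the carved boxes.

**Theorem 14.** *A class $\mathcal C$ on a product of countable spaces has the net property if and only if $RD(\mathcal C)<\infty$. If $RD(\mathcal C)<k$, it is enough to take*
$$m\ge k\,\big\lceil2^{nk+1}\epsilon^{-k^n}\big\rceil\,\big\lceil\log_2(1/\delta)\big\rceil .$$

*Proof.* Suppose that a box of size $2m$ is carved, and give it the uniform measure. Any $m$ samples leave at least half of each side unsampled. Some $f\in\mathcal C$ then has measure at least $2^{-n}$ and misses $D(\bar a)$. Sub-boxes of carved boxes are carved, so $RD(\mathcal C)=\infty$ rules out the net property.

Conversely, suppose that $RD(\mathcal C)<k$. Put $\ell=\lceil2^{nk+1}\epsilon^{-k^n}\rceil$, and let $\bar a$ be a sample of size $k\ell$. Let $\mathcal E$ be the event that $D(\bar a)$ is not an $\epsilon$-net. On this event, choose $f^{\bar a}\in\mathcal C$ which has measure greater than $\epsilon$ and misses $D(\bar a)$. It suffices to show that $\Pr(\mathcal E)\le1/2$. Indeed, a superset of a net is a net, so independent repetitions then give the stated bound.

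Let $\alpha$ be a further independent sample of $k$ points, with coordinates $\alpha_{j,i}\in X_i$. For a tuple $S=(S_i)_{i<n}$ of nonempty subsets of $\{1,\dots,k\}$, put
$$\alpha[S]=\prod_{i<n}\{\alpha_{j,i}:j\in S_i\}.$$
Write $[\alpha]$ for this set when every $S_i$ is $\{1,\dots,k\}$. Say that $\alpha$ *fails at $S$* if no member of $\mathcal C$ both contains $\alpha[S]$ and has empty slices at all $\alpha_{j,i}$ with $j\notin S_i$.

Every $\alpha$ fails at some $S$. If $\alpha_{j,i}=\alpha_{j',i}$ with $j\ne j'$, take any $S$ with $j\in S_i$ and $j'\notin S_i$. Otherwise $[\alpha]$ is a box of size $k$, and it is not carved.

**Claim A.** $\Pr\big(\mathcal E\text{ and }[\alpha]\subset f^{\bar a}\big)\ge\epsilon^{k^n}\Pr(\mathcal E)$.

*Proof of Claim A.* We use the standard count of boxes. For fixed $f$, Jensen's inequality gives
$$\mathbb E\prod_{j\le k}f(\alpha_{j,0},x_1,\dots,x_{n-1})=\mathbb E_{x_1,\dots,x_{n-1}}\big(\mathbb E_{x_0}f\big)^k\ge\mu(f)^k.$$
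Repeating this in the other directions gives $\Pr([\alpha]\subset f)\ge\mu(f)^{k^n}$. Apply this conditionally on $\bar a$. □

**Claim B.** For each $S$, $\Pr\big(\mathcal E,\ \alpha[S]\subset f^{\bar a},\text{ and }\alpha\text{ fails at }S\big)\le1/\ell$.

*Proof of Claim B.* Condition on the coordinates $\alpha_{j,i}$ with $j\in S_i$. Let $F$ be the set of values of the remaining coordinates for which $\alpha$ fails at $S$, and let $\rho$ be its probability.

Split $\bar a$ into $\ell$ blocks of $k$ points. Suppose that $\mathcal E$ holds and $\alpha[S]\subset f^{\bar a}$. The set $f^{\bar a}$ has empty slices at all coordinates of $\bar a$. So in no block do the coordinates outside $S$ form an element of $F$. The blocks and the remaining coordinates of $\alpha$ are independent. Hence the conditional probability of the event in the claim is at most $\rho(1-\rho)^\ell\le1/\ell$. □

There are at most $2^{nk}$ choices of $S$. The two claims give $\epsilon^{k^n}\Pr(\mathcal E)\le2^{nk}/\ell$, and so $\Pr(\mathcal E)\le1/2$. □

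**Corollary 15.** *Let $M$ be a countable model of a complete theory $T$, and fix $n\ge2$. All families $\mathcal C_\varphi(M)$ have the net property if and only if $T$ is NIP.*

*Proof.* Suppose that a box of size $k$ is carved. Letting $A_0'$ range over the subsets of $A_0$ that contain one fixed element, we see that $k-1$ points on a line are shattered. So in an NIP theory every definable family has finite rectangle dimension.

Conversely, if $\chi(x;z)$ shatters a finite set $A$, then the family defined by $\bigwedge_{i<n}\chi(x_i;z)$ carves $A^n$. The independence property therefore gives a definable family of infinite rectangle dimension. Now apply Theorem 14. □

Thus, in a countable model of an $NTP_2$ theory with the independence property, every definable family is $PAC_n$-learnable, although some definable family lacks the net property.
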